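# Subexponential Branch and Cut for the Assignment Problem with a 0–1 Side Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of finding a minimum cost perfect matching with exactly $r$ red edges in an $n\times n$ incomplete bipartite graph with integer costs. We show that a branch and cut scheme on the natural linear relaxation, branching on partial sums of the variables and of the objective function, proves optimality or infeasibility with $2^{O(n^{2/3}\log^3 n)}$ nodes. Hence every facet of the integer hull has a proof of this size, although the hull has exponential extension complexity. The scheme also gives a deterministic subexponential algorithm for costs written in binary. In contrast, branching on single variables can require $2^{\Omega(n)}$ nodes, even after both classes of facets of Alfakih, Yi and Murty have been added.

**Key Words:** Constrained assignment problem, exact matching, integer hull, branch and cut, branching proofs.

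# 1 Introduction

Let $H=(I,J,E)$ be a bipartite graph, not necessarily complete, with $n\ge2$ rows $I$ and $n$ columns $J$. An edge $(i,j)$ is *red* if $c_{ij}=1$ and *blue* if $c_{ij}=0$. For an integer $r$, let $P=P(H,r)$ be the set of $x\in\mathbb R^E$ satisfying

$$\sum_j x_{ij}=1\quad(i\in I),\qquad \sum_i x_{ij}=1\quad(j\in J),\qquad x\ge0, \tag{1}$$

$$\sum_{(i,j)\in E}c_{ij}x_{ij}=r. \tag{2}$$

The integer points of $P$ are the perfect matchings with exactly $r$ red edges. We call them *solution matchings* and denote their convex hull by $Q$. We wish to minimize $w\cdot x$ over $Q$ for an integer cost vector $w$. For an edge set $X$, we write $x(X)$, $c(X)$ and $w(X)$ for the sums over $X$.

Deciding whether $Q$ is empty is the bipartite case of the exact matching problem [21]. It is solvable in polynomial time in complete bipartite graphs [16], and in randomized polynomial time in general [19]. The randomized method also handles polynomially bounded costs. Among recent preprints, Du [7] gives a deterministic polynomial algorithm for bipartite feasibility. Goel [12] gives a deterministic subexponential algorithm for general graphs, which extends to polynomially bounded weights. For costs written in binary, we know of no published bound better than the $2^{O(n)}$ of dynamic programming.

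Alfakih, Yi and Murty [1] began a polyhedral study of the problem. They reduced feasibility to the *partitioned case*, in which $I=I_1\cup I_2$, $J=J_1\cup J_2$, and the red edges are those in $I_1\times J_1$ and $I_2\times J_2$. They found two exponentially large classes of facets for this case and proposed to use them in a branch and cut scheme. Later polyhedral results have been discouraging. The extension complexity of $Q$ is exponential in the worst case [15], and the related polytope of matchings with an odd number of red edges has facets that require large coefficients [20].

In this paper we show that branch and cut nevertheless succeeds with a subexponential number of nodes, for every graph and every objective function. The key notion is a version of the partitioned case for an arbitrary modulus. Given a fractional point of $P$, we either round it to a solution matching within the cost bound, or find a set $X$ of edges on which it has little weight. Deleting $X$ splits the graph or increases the modulus, and we branch on $x(X)$.

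We measure trees in the model of branching proofs, also called stabbing planes [3, 6]. A *refutation* of a polyhedron is a binary tree with that polyhedron at its root. Each inner node *branches on* a linear form $a\cdot x$ with integer coefficients: for some integer $b$, its two children add the constraints $a\cdot x\le b$ and $a\cdot x\ge b+1$. The polyhedron at each leaf must be empty. Once one child has been refuted, the constraint of the other child is a valid cut. A *partial sum* is a form $x(X)$, and a *partial cost* is a form $\sum_{e\in X}w_ex_e$.

Several of our tools come from earlier work. Ball growing is from [11, 18], and the removal of in-balls and out-balls follows [5]. Exchanging part of an alternating cycle is used in [4, 22]. Correcting the number of red edges by alternating cycles of small gain is used in [8].

# 2 The Results

**Theorem 1** *Let $w$ be an integer vector and $W$ an integer. If no solution matching has cost at most $W$, then $P\cap\{x:w\cdot x\le W\}$ has a refutation with $2^{O(n^{2/3}\log^3n)}$ nodes that branches only on partial sums and partial costs. If there is no solution matching at all, then $P$ has such a refutation that branches only on partial sums.*

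The bound does not depend on $w$. It therefore applies to every valid inequality $w\cdot x\ge W+1$ of $Q$ with integer coefficients, and in particular to every facet.

**Theorem 2** *There is a deterministic algorithm that finds a minimum cost solution matching, or reports that none exists, in time $2^{O(n^{2/3}\log^3n)}$ plus a polynomial in the binary length of the input.*

By the equivalence of optimization and separation [13], separation over $Q$ takes deterministic time $2^{O(n^{2/3}\log^3n)}$ times a polynomial in the input length.

The next theorem shows that the facets of [1], with ordinary branching, cannot achieve such a bound.

**Theorem 3** *For $n=4K$ with $K$ odd, there is a partitioned instance without solution matchings that has the following property. After all inequalities of the two classes of [1] are added to $P$, every refutation that branches only on single variables has at least $2^{n/8-4}$ leaves.*

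Theorems 1 and 2 are derived in Section 2.2 from Proposition 1, which is proved in Section 2.3. Theorem 3 is proved in Section 2.4.

## 2.1 Periods

A positive integer $g$ is a *period* of $H$ if there are integer labels $\pi$ on the rows and columns with

$$c_{ij}\equiv\pi_i+\pi_j\pmod g\qquad\text{for all }(i,j)\in E.$$

A period is always given together with its labels. Every graph has period 1, and a graph has period 2 exactly when it is partitioned. Subgraphs inherit periods. Every perfect matching $M$ satisfies $c(M)\equiv\sum_v\pi_v\pmod g$.

**Lemma 1** *If $H$ has period $g$ and $r\not\equiv\sum_v\pi_v\pmod g$, then one branching on a partial sum refutes $P$.*

**Proof.** Reduce the row labels to $\{0,\dots,g-1\}$ and the column labels to $\{-(g-1),\dots,0\}$. Then $c_{ij}-\pi_i-\pi_j$ is a multiple of $g$ between $-(g-1)$ and $g$, so it is $0$ or $g$. Let $X$ be the set of edges where it is $g$. Throughout $P$ we have $x(X)=(r-\sum_v\pi_v)/g$, which is not an integer. ∎

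Until the end of Section 2.3, $n$ is the order of the original problem and $H$ is any subgraph with $m\le n$ rows and $m$ columns. Put

$$\ell=\lceil n^{1/3}\rceil,\qquad L=10\ell .$$

For a set $S$ of vertices, $\partial S$ is the set of edges with exactly one end in $S$. All implied constants are absolute.

**Proposition 1** *Suppose that $H$ has period $g$ and $r\equiv\sum_v\pi_v\pmod g$. Given a rational $x\in P(H,r)$ with $w\cdot x\le W$, we can find one of the following in polynomial time.*

**(i)** *A solution matching of cost at most $W$.*

**(ii)** *A vertex set $S$ with $\ell\le|S|\le m$ such that $X=\partial S$ has $x(X)=O(|S|\ell^{-1}\log n)$.*

**(iii)** *A vertex set $S$ and an edge set $X\supseteq\partial S$ with $x(X)=O(n^{2/3}\log n)$. Each of the two subgraphs of $H-X$ induced by $S$ and by its complement has at most three quarters of the vertices of $H$, or has a period at least $2g$.*

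## 2.2 The Branch and Cut Scheme

The following recursive procedure takes $H,r,W$ and a period $g$, initially $g=1$. It returns a solution matching of cost at most $W$, or a refutation of $P_W=P(H,r)\cap\{x:w\cdot x\le W\}$.

**Step 1.** If $P_W$ is empty, return the one-node tree. This includes the case in which $H$ has unequal numbers of rows and columns. If Lemma 1 applies, return its tree. Otherwise, if $g>n$ or $H$ has no vertices, every perfect matching has exactly $r$ red edges. Then $P(H,r)$ is integral, and we return a cheapest perfect matching.

**Step 2.** Put $P'=P_W$. While $P'$ is nonempty, perform the following *round*. Let $\bar x$ be the point of $P'$ of least Euclidean norm, and apply Proposition 1 to it. In outcome (i), return the matching. In outcomes (ii) and (iii), put $t=\lceil\bar x(X)\rceil$ and branch into $x(X)\le t$ and $x(X)\ge t+1$. Treat the first child by Step 3, and let the second child be the new $P'$.

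**Step 3.** Branch on the variables of $X$ one at a time, until all are fixed or $t+1$ of them equal 1. This gives at most $(n^2+1)^{t+1}$ leaves. At a nonempty leaf, the variables fixed to 1 form a matching. Delete its vertices and all edges of $X$, and subtract its red count and cost from $r$ and $W$ to obtain $r'$ and $W'$. The remaining graph consists of a part $H_1$ inside $S$ and a part $H_2$ outside $S$, with no edges between them.

Next branch on the partial sum over the red edges of $H_1$ until its value $\rho$ is fixed. For each $\rho\in\{0,\dots,n\}$, find the minimum cost $z_1$ of a solution matching for $(H_1,\rho)$, by binary search with recursive calls.

**Case 1:** There is no such matching. A recursive call with the redundant cost bound $\sum_e|w_e|$ refutes the node.

**Case 2:** $z_1$ is finite. Branch on the partial cost of $H_1$. The child where it is at most $z_1-1$ is refuted by the call for $(H_1,\rho,z_1-1)$. For the other child, make the call for $(H_2,r'-\rho,W'-z_1)$. Either it refutes that child, or it completes a solution matching of cost at most $W$, which we return.

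Each recursive call uses the larger period from outcome (iii) if one is supplied, and $g$ otherwise.

**Proof of Theorem 1.** We first bound the number of rounds in one call. Let $\bar x,\bar x'$ be the points of two consecutive rounds. Then $\bar x'(X)\ge\bar x(X)+1$, so $\|\bar x'-\bar x\|^2\ge n^{-2}$. Since $\bar x$ has least norm in a convex set containing $\bar x'$,

$$\|\bar x'\|^2\ge\|\bar x\|^2+\|\bar x'-\bar x\|^2\ge\|\bar x\|^2+n^{-2}.$$

Every point satisfying (1) has squared norm at most $n$. Hence there are at most $n^3+1$ rounds.

A round creates $n^{O(t+1)}$ nodes and attaches $n^{O(t+1)}$ recursively built trees. By induction, the total size is at most the largest product of factors $n^{O(t+1)}$ along a chain of nested calls. It remains to bound $\sum(t+1)$ along such a chain.

In outcome (ii), $t+1=O(|S|\ell^{-1}\log n)$, and each of $H_1,H_2$ has at least $|S|$ fewer vertices than $H$. These steps contribute $O(n\ell^{-1}\log n)=O(n^{2/3}\log n)$ in total.

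In outcome (iii), the number of vertices falls by at least a quarter or the period at least doubles. A chain therefore has $O(\log n)$ such steps, and they contribute $O(n^{2/3}\log^2n)$. This proves the size bound.

For the last assertion take $w=0$ and $W=0$. The branchings on partial costs are then vacuous and can be omitted. ∎

**Proof of Theorem 2.** The algorithm of Frank and Tardos [10] replaces $w$, in polynomial time, by an integer vector of binary length $n^{O(1)}$. It preserves the sign of $w\cdot y$ for every integer $y$ with $\|y\|_1\le2n$, so it preserves the optimal matchings.

Every binary search now takes $n^{O(1)}$ calls. Each point $\bar x$ solves a convex quadratic program of polynomial size, and so can be found in polynomial time [17]. These factors are absorbed in $n^{O(t+1)}$, so the preceding count also bounds the running time. An outer binary search on $W$ finds the optimum. ∎

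## 2.3 Rounding a Fractional Point

We now prove Proposition 1. If $m\le40L^2$, outcome (iii) holds with $S=\emptyset$ and $X=E$, because an edgeless graph has every period. So assume $m>40L^2$.

Let $x^0$ minimize $w\cdot x$ over $P(H,r)$, with value $z$. An optimal dual solution gives reduced costs $\bar w\ge0$ with $\bar w\cdot y=w\cdot y-z$ for all $y\in P(H,r)$. Put $u=\bar w/(W+\frac12-z)$. Then

$$u\ge0,\qquad u\cdot x^0=0,\qquad u\cdot x\le1. \tag{3}$$

Since costs are integers, a solution matching $M$ with $u(M)\le1$ has cost at most $W$. We look for such a matching. Some steps below may instead produce outcome (ii) or (iii), and then we stop. Put $\varepsilon=1/25$.

### 2.3.1 Short Paths and Cycles

Let $N$ be a matching with at most one exposed row. The nodes of the digraph $D(N)$ are the edges of $N$ and the exposed vertices. Each edge $e=(i,j)\notin N$ is an arc of capacity $x_e$ from the node containing $i$ to the node containing $j$. By (1), for every node set $U$,

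$$x(\text{arcs leaving }U)-x(\text{arcs entering }U)=\#\{\text{rows in }U\}-\#\{\text{columns in }U\}. \tag{4}$$

The next lemma is the usual ball growing estimate [11, 18].

**Lemma 2** *Consider a digraph with capacities $x_e\ge0$ and lengths $\lambda_e>0$, where $\sum_ex_e\lambda_e\le\Lambda$. Let $A$ be a nonempty node set and let $d,v>0$. For some $s\in[0,d)$, the set $U$ of nodes within distance $s$ from $A$ satisfies*

$$x(\text{arcs leaving }U)\le\frac{\ln(1+\Lambda/v)}{d}\Big(v+\sum_{e:\ \mathrm{tail}(e)\in U}x_e\lambda_e\Big).$$

**Proof.** Let

$$f(s)=v+\sum_ex_e\min\{\lambda_e,\ \max(0,s-\mathrm{dist}(A,\mathrm{tail}(e)))\}.$$

This function is continuous and piecewise linear, with values in $[v,v+\Lambda]$. Hence for some $s\in[0,d)$ its right derivative is at most $d^{-1}\ln(1+\Lambda/v)f(s)$. That derivative is at least the capacity leaving the ball of radius $s$, and $f(s)$ is at most the expression in parentheses. ∎

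We call $U$ an *out-ball*. Reversing the arcs gives the same statement for *in-balls*.

**Lemma 3** *Let $N$ be a matching with one exposed row, and let $M$ be a perfect matching. Unless outcome (ii) occurs, we can find a perfect matching $M^*$ that differs from $N$ in at most $4\ell$ rows and has $u(M^*)\le u(N)+u(M)+2\varepsilon$.*

**Proof.** The set $N\triangle M$ contains an augmenting path for $N$. It is a path in $D(N)$ from the exposed row to the exposed column, and its arcs lie in $M$. If it has at most $2\ell$ nodes, augment along it.

Otherwise give the arcs lengths $\lambda_e=1/\ell+u_e/\varepsilon$. By (3) we may take $\Lambda=n/\ell+1/\varepsilon$. Apply Lemma 2 with $d=v=1$ to grow an out-ball from the first $\ell$ nodes of the path and an in-ball from its last $\ell$ nodes.

**Case 1:** The balls meet. A path of length below 1 has fewer than $\ell$ arcs and $u$-cost below $\varepsilon$. So there is a walk from the exposed row to the exposed column with at most $4\ell$ arcs and $u$-cost at most $u(M)+2\varepsilon$. Augment along a path contained in this walk.

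**Case 2:** The balls are disjoint. Let $U$ be the smaller one, and let $S$ be the set of its rows and columns. Then $|S|=2|U|-1$ and $\ell\le|S|\le m$. Lemma 2 bounds the capacity crossing its boundary in one direction by

$$\ln(1+\Lambda)\,(1+|U|/\ell+1/\varepsilon)=O(|S|\ell^{-1}\log n).$$

By (4), the capacity in the other direction is smaller by 1. This is outcome (ii). ∎

For a perfect matching $M$, identify the nodes of $D(M)$ with the rows, and let $M(i)$ be the column matched to row $i$. The *gain* of the arc given by the edge $(i,j)$ is $c_{ij}-c_{iM(i)}$. Exchanging along a directed cycle changes $c(M)$ by the total gain of the cycle, which is therefore a multiple of $g$.

Call a cycle *light* if it has at most $L$ arcs and their total $u$-cost is at most $1/(8L)$. The gain of a light cycle lies in $[-L,L]$.

**Lemma 4** *Let $M$ be a perfect matching, $Z$ a set of at most $5L^2$ rows, and $g'\ge2g$ an integer. Unless outcome (iii) occurs, we can find a light cycle of $D(M)$ that avoids $Z$ and whose gain is not divisible by $g'$.*

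**Proof.** Use the lengths $\lambda_e=1/L+8Lu_e$, with $\Lambda=n/L+8L=O(n^{2/3})$. Every cycle of length at most 1 is light.

Let $R$ initially be the set of nodes outside $Z$, so $|R|>7m/8$. Repeat the following while $|R|>3m/4$. Look for a node whose out-ball or in-ball of radius $1/5$, in the digraph induced by $R$, has at most $m/2$ nodes. If there is none, stop. Otherwise apply Lemma 2 in that digraph and direction, with $d=1/5$ and $v=1/n$. Mark the arcs leaving the resulting out-ball, or entering the resulting in-ball, and remove the ball from $R$.

At most $n$ balls are removed, and each arc contributes to the sum in Lemma 2 for at most one of them. So the marked arcs have total capacity

$$\beta\le5\ln(1+n\Lambda)(1+\Lambda)=O(n^{2/3}\log n).$$

Let $A$ and $A'$ be the unions of the removed out-balls and in-balls. Every arc leaving $A$ is marked or enters $Z$. Indeed, an arc from $A$ to $A'$ was marked when the first of its two ends was removed. By (4), the arcs with exactly one end in $A$ have capacity at most $2(\beta+|Z|)$. The same holds for $A'$. Hence the set $S$ of rows and columns outside the final $R$ satisfies

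$$x(\partial S)\le4\beta+6|Z|=O(n^{2/3}\log n).$$

**Case 1:** At the end $|R|\le3m/4$. The last ball had at most $m/2$ nodes, so $|R|>m/4$. Outcome (iii) holds with $X=\partial S$.

**Case 2:** At the end $|R|>3m/4$. Every out-ball of radius $1/5$ in $R$ now meets every in-ball of that radius. So all distances in $R$ are at most $2/5$.

Fix a root in $R$. For each $i\in R$ choose shortest paths from the root to $i$ and from $i$ to the root, with gains $\varphi(i)$ and $\psi(i)$. Consider an arc from $i$ to $i'$ in $R$ with length at most $1/5$ and gain $\gamma$. It gives closed walks of length at most 1 with gains

$$\varphi(i)+\gamma+\psi(i')\qquad\text{and}\qquad\varphi(i')+\psi(i').$$

Decompose all these walks into cycles. The cycles are light and avoid $Z$. If the gain of one of them is not divisible by $g'$, we are done.

Otherwise $\gamma\equiv\varphi(i')-\varphi(i)\pmod{g'}$ for every such arc. Let $X$ consist of $\partial S$ and the arcs longer than $1/5$; the latter have capacity at most $5\Lambda$. The labels $\pi_i=c_{iM(i)}-\varphi(i)$ and $\pi_{M(i)}=\varphi(i)$ show that the part of $H-X$ outside $S$ has period $g'$. The set $S$ contains less than a quarter of the vertices. This is outcome (iii). ∎

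### 2.3.2 Attaining the Exact Count

A *run* is a nonempty set of integers of the form $\{a,a+g,\dots,a+kg\}$. The union of two intersecting runs is a run. A run is *long* if it has more than $L/g$ elements. A long run meets its translate by any multiple of $g$ in $[-L,L]$.

For a family of node-disjoint cycles of $D(M)$, its *sum set* consists of the total gains of its subfamilies, including the empty one.

**Lemma 5** *Let $M$ be a perfect matching and $Z$ a set of at most $3L^2$ rows. Unless outcome (iii) occurs, we can find at most $2L$ disjoint light cycles of $D(M)$ that avoid $Z$ and whose sum set contains a long run.*

**Proof.** Start with the empty family. Let $\Sigma\subseteq g\mathbb Z$ be the current sum set. Among the intervals of $2L+1$ consecutive integers, let $Y$ contain the most elements of $\Sigma$. Call $q\in\{1,\dots,L\}$ a *shift* if

$$a\in\Sigma\iff a+q\in\Sigma\qquad\text{whenever }a,\ a+q\in Y.$$

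The set $\Sigma\cap Y$ is nonempty, and for each $a\in Y$ at least one of $a\pm q$ lies in $Y$. So every shift is a multiple of $g$.

The theorem of Fine and Wilf [9] says that a word of length at least $q+q'-1$ with periods $q$ and $q'$ also has period $\gcd(q,q')$. Applied to the indicator of $\Sigma$ on $Y$, it shows that every shift is a multiple of the least shift.

If $g$ is a shift, then $g\le L$ and $\Sigma$ contains $Y\cap g\mathbb Z$, which is a long run. Otherwise let $g'$ be the least shift, or $2g$ if there is none. Lemma 4 gives a light cycle, avoiding $Z$ and the cycles already chosen, whose gain $b$ is not divisible by $g'$. Add it to the family.

Now $1\le|b|\le L$ and $|b|$ is not a shift. So there are $a\in Y\cap\Sigma$ and $a'\in Y\setminus\Sigma$ with $a'=a\pm b$. The new sum set is $\Sigma\cup(\Sigma+b)$. If $a'=a+b$, it has the additional element $a'$ in $Y$. If $a'=a-b$, its intersection with $Y+b$ contains $(\Sigma\cap Y)+b$ and the additional element $a$.

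In both cases the largest number of sums in an interval of $2L+1$ integers increases. This number starts at 1, so the process ends after at most $2L$ additions. The set avoided in Lemma 4 never has more than $3L^2+2L^2$ rows. ∎

We also need to exchange parts of cycles. Let $M,M'$ be perfect matchings. Order the rows of a cycle of $M\triangle M'$ cyclically, so that $M'(i_a)=M(i_{a+1})$. To *exchange a stretch* $i_a,\dots,i_b$, move these rows to their columns in $M'$. Unless the stretch is the whole cycle, also leave row $i_{b+1}$ unmatched. The result is a matching with at most one exposed row.

**Lemma 6** *Unless outcome (ii) or (iii) occurs, we can find perfect matchings $M^-$ and $M^+$ with*

$$c(M^-)\le r-2L^2,\qquad c(M^+)\ge r+2L^2,\qquad u(M^\pm)\le3\varepsilon.$$

**Proof.** We construct $M^+$; interchanging the colors gives $M^-$. Put $h=3L^2$ and $\mu=4h/\varepsilon$.

A decomposition of $x^0$ into perfect matchings contains a matching $M^0$ with $u(M^0)=0$ and $c(M^0)\ge r$. If $c(M^0)\ge r+h$, take $M^+=M^0$. Otherwise let $M'$ maximize $c(M')-\mu u(M')$ over all perfect matchings.

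**Case 1:** The maximum is at least $r+3h$. Then $G=c(M')-c(M^0)$ satisfies $G\ge2h+\mu u(M')$. We form disjoint pieces of $M^0\triangle M'$, each of gain at least $h$.

Each row has gain $-1$, $0$ or $1$. So a cycle of gain $G'\ge h$ contains $\lfloor G'/h\rfloor\ge G'/(2h)$ disjoint stretches of gain $h$. The cycles of positive gain below $h$ can be grouped into bundles of gain in $[h,2h)$, leaving a total gain below $h$ unused. Altogether there are at least $(G-h)/(2h)\ge G/(4h)$ stretches and bundles.

On one of these pieces, the edges of $M'$ have $u$-cost at most $4h\,u(M')/G\le\varepsilon$. Exchange that piece in $M^0$. If a row is left exposed, apply Lemma 3 with $M=M^0$. The resulting perfect matching has $u$-cost at most $3\varepsilon$ and at least $r+h-1-4\ell\ge r+2L^2$ red edges.

**Case 2:** The maximum is below $r+3h$. By duality for the assignment problem, there are real labels $\pi$ with $\sum_v\pi_v<r+3h$ such that

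$$s_{ij}:=\pi_i+\pi_j-c_{ij}\ge-\mu u_{ij}\qquad\text{for all }(i,j)\in E.$$

By (1) and (2), $s\cdot x<3h$. Since $|s_e|\le s_e+2\mu u_e$, we obtain $\sum_ex_e|s_e|\le3h+2\mu$ from (3).

For $\theta\in[0,1)$, give row $i$ the integer label $\lfloor\pi_i+\theta\rfloor$ and column $j$ the label $-\lfloor\theta-\pi_j\rfloor$. Let $X$ be the set of edges whose two labels do not sum to $c_{ij}$. For uniform $\theta$, an edge $e$ belongs to $X$ with probability at most $|s_e|$. Thus one of the at most $2m+1$ distinct labelings has $x(X)\le3h+2\mu=O(n^{2/3})$. The graph $H-X$ has every period, so outcome (iii) holds with $S=\emptyset$. ∎

**Proof of Proposition 1.** Suppose that outcomes (ii) and (iii) do not occur. Pass from $M^-$ to $M^+$ by exchanging the cycles of $M^-\triangle M^+$ one after another, each through stretches that grow by one row at a time. All matchings in this sequence lie in $M^-\cup M^+$, and consecutive ones differ in at most two rows.

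Apply Lemma 3, with $M=M^-$, to those that are not perfect. We obtain perfect matchings

$$M^-=M_0,\ M_1,\ \dots,\ M_T=M^+,\qquad T\le m.$$

Each has $u(M_k)\le11\varepsilon<1/2$, and consecutive ones differ in at most $8\ell+2\le L$ rows.

For $k=0,\dots,T-1$ in turn, use Lemma 5 to choose a family $\mathcal C_k$ of light cycles for $M_k$. Require it to avoid the rows of $\mathcal C_{k-1}$ and the rows in which $M_k$ and $M_{k+1}$ differ. These are at most $2L^2+L\le3L^2$ rows. The cycles of $\mathcal C_k$ are then also light cycles for $M_{k+1}$, with the same gains.

Take $\mathcal C_{-1}$ and $\mathcal C_T$ to be empty. Let $\Sigma_k$ be the sum set of $\mathcal C_k$, and for $0\le k<T$ let $Y_k\subseteq\Sigma_k$ be a long run. Define

$$\mathcal A=\bigcup_{k=0}^{T}\big(c(M_k)+\Sigma_{k-1}+\Sigma_k\big).$$

Every element of $\mathcal A$ is the red count of a matching obtained from some $M_k$ by exchanging at most $4L$ disjoint light cycles. That matching has $u$-cost at most 1. So it suffices to show that $r\in\mathcal A$.

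First, the runs $c(M_k)+Y_k$ and $c(M_{k+1})+Y_k$ lie in $\mathcal A$. They intersect, because $c(M_{k+1})-c(M_k)$ is a multiple of $g$ in $[-L,L]$.

Second, let $1\le k<T$. Adding the gains of $\mathcal C_k$ one at a time shows that $Y_{k-1}+\Sigma_k$ is a run. Likewise $\Sigma_{k-1}+Y_k$ is a run. The former contains $Y_{k-1}$, the latter contains $Y_k$, and both contain $Y_{k-1}+Y_k$. Hence $c(M_k)+Y_{k-1}$ and $c(M_k)+Y_k$ lie in a common run inside $\mathcal A$.

Together these observations put $c(M^-)+Y_0$ and $c(M^+)+Y_{T-1}$ in one run inside $\mathcal A$. All elements of the sets $Y_k$ have absolute value at most $2L^2$. By Lemma 6, this run contains an element at most $r$ and an element at least $r$. Its elements are congruent to $r$ modulo $g$, so it contains $r$.

Dynamic programming on the gains finds the required cycles, which gives outcome (i). All other steps use only linear programs, assignments and shortest paths, so the construction takes polynomial time. ∎

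## 2.4 Branching on Single Variables

Consider the partitioned case on the complete bipartite graph, with blocks $B_1=I_1\times J_1$, $B_2=I_1\times J_2$, $B_3=I_2\times J_2$ and $B_4=I_2\times J_1$. On $P$, each block sum $x(B_k)$ is a constant $r_k$. Write $x(R,C)$ for the sum over the rows $R$ and columns $C$. Up to transposition and interchange of the parts, the inequalities of [1] have the following forms.

The first class uses a defining cell $(p,q)\in B_1$ and sets $R\subseteq I_2$, $C\subseteq J_2$ with $|R|+|C|=r_3+1$. Put

$$f=x_{pq}+x(p,C)+x(R,q),\qquad \alpha=x(I_2\setminus R,\ J_2\setminus C).$$

The inequality is

$$f-\alpha\le1. \tag{5}$$

The second class uses a further defining cell $(p',q')\in B_4$ with $p'\notin R$ and $q'\ne q$. It also uses sets $R'\subseteq I_1\setminus\{p\}$ and $C'\subseteq J_2\setminus C$ with $|R'|+|C'|=r_2$. Put $\beta=x(I_1\setminus(R'\cup\{p\}),\ J_2\setminus(C\cup C'))$. The inequality is

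$$f-\big(\alpha-x(p',C')\big)-\beta-x\big(I\setminus(R\cup R'\cup\{p,p'\}),\ q'\big)\le1. \tag{6}$$

The validity proofs in [1] extend to partly fractional points, as follows.

**Lemma 7** *Inequalities (5) and (6) hold at every $x\in P$ that is integral in the rows and columns of their defining cells.*

**Proof.** All subtracted terms are nonnegative, and $f\in\{0,1,2\}$. So assume $f=2$, which means $x(p,C)=x(R,q)=1$. From $r_3\le\alpha+x(R,J_2)+x(I_2,C)$ and (1) we get

$$\alpha\ge x(R,J_1)+x(I_1,C)-1. \tag{7}$$

Thus $\alpha\ge1$. This proves (5), and it proves (6) when $x(p',C')=0$.

Suppose $x(p',C')=1$, and let $i$ be the row with $x_{iq'}=1$. Then $i\notin\{p,p'\}$. If $i\notin R\cup R'$, the last subtracted term of (6) is 1. If $i\in R$, then (7) gives $\alpha\ge2$. If $i\in R'$, we use the consequence $x(I_1,C)\le\alpha$ of (7) to obtain

$$r_2\le\beta+x(I_1,C)+x(R',J_2)+x(I_1,C')\le\beta+\alpha+(|R'|-1)+(|C'|-1).$$

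So $\alpha+\beta\ge2$. In every case (6) holds. ∎

**Proof of Theorem 3.** We embed the parity example of Jeroslow [14]. Let $H$ consist of $K$ disjoint cycles of length 8, whose edges lie successively in $B_1,B_4,B_3,B_2,B_1,B_4,B_3,B_2$. Variables outside $H$ are set to zero, and $r=2K$.

Each cycle has one matching with four red edges and one with none. A point of $P$ is determined by the weights $y_k\in[0,1]$ of the red matchings, subject to $\sum_ky_k=K/2$. Since $K$ is odd, there is no solution matching.

Suppose that $j\le K/2-4$ of the $y_k$ have been fixed to 0 or 1. The other $K'=K-j$ must have a sum $\sigma$ with $4\le\sigma\le K'-4$. Give each of them the value $\sigma/K'$. We claim that this point satisfies all inequalities of both classes.

The defining rows and columns of one inequality meet at most four free cycles. Set the $y_k$ of these cycles independently to 1 with probability $\sigma/K'$, and to 0 otherwise. Spread the remaining sum evenly over the other free cycles. Every resulting point lies in $P$ and satisfies the inequality by Lemma 7. Their mean is our point, which proves the claim.

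Now follow a uniformly random $y\in\{0,1\}^K$ down a refutation. By the claim, the path to its leaf fixes more than $K/2-4$ coordinates. So each leaf is reached with probability at most $2^{-(K/2-4)}$, and there are at least $2^{n/8-4}$ leaves. ∎

This instance has period 4, and Lemma 1 refutes it with a single branching.

Lemma 7 also bears on the separation problem raised in [1]. For two rows and two columns, take the convex hull of the at most $n^4$ faces of $P$ on which they are integral. By [2], the intersection of all these hulls has an extended formulation of polynomial size. It contains $Q$ and satisfies both classes. Hence a point violating either class can be cut off in polynomial time, though the cut found need not belong to that class.

# 3 Summary and Concluding Remarks

For the assignment problem with one 0–1 side constraint, every facet of the integer hull has a branching proof with $2^{O(n^{2/3}\log^3n)}$ nodes. Linear functions can be optimized over the hull deterministically within the same subexponential bound. The cuts used are partial sums and partial costs chosen from the instance. The two classes of facets of [1], combined with branching on variables, can require $2^{\Omega(n)}$ nodes.

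The exponent $2/3$ balances the roughly $L^2$ rows reserved for light cycles against the roughly $n/L$ units of capacity cut by ball growing. We have not optimized the logarithmic factors, and we make no claim of practical efficiency. Our results do not give an explicit list of the facets of $Q$. They also leave open whether refutations of polynomial or quasi-polynomial size always exist.
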